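\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}

\title{Restarted randomized surrounding with equal weights never beats the mean-square rate of randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restarted randomized surrounding method makes $q-1$ random reflections, averages the $q$ points visited and starts again; for $q=2$ it is the randomized Kaczmarz method. We compare the exact mean-square rates of the two methods, per row used, on an arbitrary consistent system of rank at least two with the same independent row sampling. With equal weights, no prescribed sequence of restart numbers has a better rate than the Kaczmarz method, and every fixed $q\ge3$ is asymptotically strictly slower from every initial guess that is not a solution. With nondecreasing weights, we determine the best possible speed-up for each weight vector with at least two positive entries, and the supremum over these weights is $2$. For arbitrary fixed convex weights and squared-norm sampling, the speed-up is at most $\min\{4,\,2+O(q\|A\|_2^2/\|A\|_F^2)\}$. An example shows that the equal-weight comparison can fail for almost sure convergence.
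\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{eq:axb}
Ax=b,\qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\end{equation}
be a consistent linear system, where $A$ has no zero row and has full column rank $n\ge2$. When such a system is solved one row at a time, the natural measure of work is the number of rows used.

The Kaczmarz method \cite{K} projects the iterate onto the hyperplane of one equation. For its randomized version (RK) with squared-norm sampling, Strohmer and Vershynin \cite{SV} proved that each step multiplies the mean-square error by at most $1-\mu$, where $\mu=\sigma_{\min}^2/\|A\|_F^2$. The exact asymptotic factor $\rho$ is the largest eigenvalue of a second-moment operator, as shown by Agaskar, Wang and Lu \cite{AWL}. Entezari and Banerjee \cite{EB} applied Perron--Frobenius theory to such operators in order to study relaxation. Methods that average reflections go back to Cimmino \cite{C}. Steinerberger \cite{St} averaged a chain of random reflections and observed that, with restarts, the resulting complexity bound agrees with that of RK up to a constant. Shao \cite{Sh1,Sh2} developed deterministic, block and least-squares versions.

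Yin, Li and Zheng \cite{YLZ} proposed the restarted randomized surrounding (RRS) method, which restarts after $q$ points. They showed that one cycle multiplies the mean-square error by at most $\gamma_q(1-2\mu)$, where
\begin{equation}\label{eq:gamma}
\gamma_q(z)=\frac1{q^2}\sum_{i,j=0}^{q-1}z^{|i-j|}.
\end{equation}
They suggested that the best $q$ may depend on the problem, and that varying restart numbers and convex weights could give further gains. The closest comparison with RK that we know is due to Han, Su and Xie \cite{HSX}. For the method that averages only the first and last points of a cycle, they showed that their upper bound is no better than the corresponding upper bound for RK.

A comparison of upper bounds does not decide which method is faster on a given matrix, since $1-\rho$ ranges from $\mu$ to almost $2\mu$. The lower bound obtained from the expected iterates, which are computed in \cite{St}, leaves room for RRS to be twice as fast as RK with equal weights, and four times as fast with general weights.

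In this paper the exact rates are compared on each matrix. Let $\rho_w$ be the asymptotic mean-square factor per row of RRS with weights $w=(w_0,\dots,w_{q-1})$, and call $(1-\rho_w)/(1-\rho)$ the \emph{speed-up}. For parameters chosen in advance, we prove the following.
\begin{itemize}
\item With equal weights, no sequence of restart numbers improves on the factor $\rho$. Among fixed restart numbers, $q=2$ is the unique optimum for every matrix (Theorems \ref{th:equal} and \ref{th:strict}).
\item With nondecreasing weights, at least two of them positive, the supremum of the speed-up over all matrices is exactly $\frac{2}{q-1}\sum_j jw_j$, which is less than $2$ (Theorem \ref{th:mono} and Example 1).
\item With arbitrary fixed convex weights, the speed-up is at most $4$. Under squared-norm sampling it is also at most $2+O(q\|A\|_2^2/\|A\|_F^2)$ (Theorem \ref{th:all}).
\end{itemize}
The difficulty is that the second-moment operator of RRS is in general not self-adjoint when $q\ge3$, so a Rayleigh quotient gives no lower bound for its spectral radius. We construct instead a dual iteration, driven by the same rows, whose correlation with RRS can be computed exactly.

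Section 2 describes the method and defines its rate. The lower bounds are proved in Section 3. Section 4 contains examples showing their sharpness and their limits, and Section 5 concludes.

\section{The restarted randomized surrounding method}

This section fixes the notation and states the method with variable restart numbers and weights.

Let $a_i^\top$ be the $i$th row of $A$ and $x_\ast$ the solution of \eqref{eq:axb}. Rows are drawn independently with fixed probabilities $p_i>0$. Put
\[
P_i=\frac{a_ia_i^\top}{\|a_i\|_2^2},\quad K_i=I-P_i,\quad H_i=I-2P_i,\quad S=\sum_{i=1}^mp_iP_i,\quad T=I-S,
\]
and write $P,K,H$ for these matrices at a random index. Since $S$ is positive definite with trace one, we have $0\prec S\prec I$ and $\mu:=\lambda_{\min}(S)\le1/2$. Squared-norm sampling means $p_i=\|a_i\|_2^2/\|A\|_F^2$ and gives $S=A^\top A/\|A\|_F^2$. Underdetermined and rank-deficient systems of rank at least two are covered by working in the row space, with $x_\ast$ the solution nearest to $x_0$ and $n$ the rank.

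A \emph{weight vector} $w=(w_0,\dots,w_{q-1})$, $q\ge2$, has nonnegative entries with sum one. We assume $w_{q-1}>0$, as otherwise the last reflection is wasted.

\begin{algorithm}[H]
\caption{RRS with prescribed restart numbers and weights}
\begin{algorithmic}[1]
\Require $A$, $b$, $x_0$, and weight vectors $w^{(k)}$ of lengths $q_k\ge2$.
\For{$k=0,1,2,\dots$}
\State $y^{(0)}=x_k$
\For{$j=1,\dots,q_k-1$}
\State Draw a row index $i_j$ with probabilities $p_1,\dots,p_m$
\State $y^{(j)}=y^{(j-1)}+2\,\dfrac{b_{i_j}-a_{i_j}^\top y^{(j-1)}}{\|a_{i_j}\|_2^2}\,a_{i_j}$
\EndFor
\State $x_{k+1}=\sum_{j=0}^{q_k-1}w^{(k)}_jy^{(j)}$
\EndFor
\end{algorithmic}
\end{algorithm}

A cycle with weights $w$ uses $\ell=q-1$ rows and multiplies the error $e_k=x_k-x_\ast$ by
\[
M=\sum_{j=0}^{\ell}w_jH_{i_j}\cdots H_{i_1},
\]
where the empty product is $I$. We attach to $w$ the number
\[
\omega=\omega(w)=\frac2\ell\sum_{j=0}^\ell jw_j\in(0,2].
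\]
Equal weights have $\omega=1$. If $q=2$, then $M=I-\omega P$, so that $w=(\frac12,\frac12)$ is RK. The error of RK after $N$ steps is denoted by $e_N^{\rm RK}$.

The number of rows used in $k$ cycles and the worst-case mean-square error are
\[
N_k=\sum_{h=0}^{k-1}(q_h-1),\qquad E_k=\max_{\|e_0\|_2=1}\E\|e_k\|_2^2.
\]
Suppose that the same $w$ is used in every cycle, and let $\Phi(Y)=\E[M^\top YM]$ act on symmetric matrices. Then $E_k=\|\Phi^k(I)\|_2$. As $\Phi$ preserves the semidefinite order, this is the norm of $\Phi^k$ induced by $\|\cdot\|_2$. Hence the \emph{factor per row}
\[
\rho_w=\lim_{k\to\infty}E_k^{1/(k\ell)}
\]
exists, and $\rho_w^\ell$ is the spectral radius of $\Phi$. We write $\rho_q$ when the weights are equal, and put $\rho=\rho_2$ and $g=1-\rho$.

\section{Convergence analysis}

From now on, adjoints, norms and inequalities of operators on symmetric matrices refer to the inner product $\langle Y,Y'\rangle=\tr(YY')$, and $\cI$ is the identity operator. Define
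\[
\cK(Y)=\E[KYK],\qquad \cG=\cI-\cK,\qquad \cB(Y)=SY+YS.
\]
The operator $\cK$ is an average of orthogonal projectors. It is therefore self-adjoint and positive semidefinite, with $\|\cK\|=\rho$. In particular,
\begin{equation}\label{eq:rk}
\E\|e_N^{\rm RK}\|_2^2\le\|\cK^N(I)\|_F\|e_0\|_2^2\le\sqrt n\,\rho^N\|e_0\|_2^2.
\end{equation}
We first collect some facts about RK. Part (ii) below is standard, and $g\ge\mu$ is the bound of \cite{SV}.

\begin{lemma}\label{lem:rk}
{\rm(i)} For symmetric $Y$,
\begin{equation}\label{eq:form}
\langle Y,\cG Y\rangle=\langle Y,\cB Y\rangle-\E\|PYP\|_F^2
=\tfrac12\langle Y,\cB Y\rangle+\tfrac12\E\|PY-YP\|_F^2 .
\end{equation}
Consequently $\frac12\cB\preceq\cG\preceq\cB$ and $g\ge\mu$.

{\rm(ii)} We have $0<\rho<1$, and there is $X\succeq0$ with $\|X\|_F=1$ and $\cK(X)=\rho X$.

{\rm(iii)} We have $g\le2\mu(1-\mu)\le\frac12$.
\end{lemma}

\begin{proof}
Part (i) follows from $\cG Y=\cB Y-\E[PYP]$, $\|PY-YP\|_F^2=2\tr(PY^2)-2\|PYP\|_F^2$ and $\cB\succeq2\mu\cI$.

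For (ii), $\rho<1$ by (i), and $\rho>0$ because $\cK(I)=T\ne0$. Split an eigenmatrix for $\rho$ into its positive and negative parts, $Y=Y_+-Y_-$. Since $\langle Y_+,\cK Y_-\rangle\ge0$, the Rayleigh quotient of $Y_++Y_-$ is at least that of $Y$. So $Y_++Y_-$ is also an eigenmatrix for $\rho$.

For (iii), let $Sv=\mu v$ with $\|v\|_2=1$, and take $Y=(1-2\mu)vv^\top+\mu I$. We have $\cG(I)=S$ and $\langle vv^\top,\cG(vv^\top)\rangle=2\mu-\E(v^\top Pv)^2\le2\mu-\mu^2$. Thus
\[
\langle Y,\cG Y\rangle\le(1-2\mu)^2(2\mu-\mu^2)+2\mu^2(1-2\mu)+\mu^2
=2\mu(1-\mu)\big[(1-\mu)^2+\mu^2\big].
\]
The bracket is at most $\|Y\|_F^2$ because $n\ge2$.
\end{proof}

We fix such a matrix $X$. For a weight vector $w$, put $\bar w_j=w_j+\dots+w_\ell>0$ and
\[
\phi_j(z)=\frac1{\bar w_j}\sum_{i=j}^\ell w_iz^{i-j},\qquad \nu_j=\phi_j'(1)\qquad(0\le j\le\ell).
\]
For $1\le j\le\ell$, let $\alpha_j=\bar w_j/\bar w_{j-1}\in(0,1]$ and $\delta_j=\nu_{j-1}-\nu_j$. Then $\phi_\ell=1$, $\nu_0=\omega\ell/2$, and
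\begin{gather}
\phi_{j-1}(z)=1-\alpha_j+\alpha_jz\phi_j(z),\qquad \nu_{j-1}=\alpha_j(1+\nu_j),\label{eq:horner}\\
1-\delta_j=(1-\alpha_j)(1+\nu_j),\qquad \sum_{j=1}^\ell(2\delta_j-1)=(\omega-1)\ell.\label{eq:delta}
\end{gather}
Let $R=2\rho T^{-1}-I$, and call $w$ \emph{admissible} if every $\phi_j(R)$ is positive definite. In that case define the positive definite matrices $F_j=f_j(T)$, where
\begin{equation}\label{eq:f}
f_j(t)=\frac{\rho}{t}\,\frac{\phi_j(z)}{\phi_{j-1}(z)},\qquad z=\frac{2\rho}t-1.
\end{equation}
The \emph{dual cycle} is
\[
Z=K_{i_\ell}F_\ell\cdots K_{i_1}F_1 .
\]
It consists of Kaczmarz steps with the rows that occur in $M$, separated by deterministic matrices. With $\cF_j(Y)=F_jYF_j$, its second-moment operator $\Psi(Y)=\E[Z^\top YZ]$ is
\begin{equation}\label{eq:psi}
\Psi=\cF_1\cK\,\cF_2\cK\cdots\cF_\ell\cK .
\end{equation}
The next lemma turns an upper bound for the dual cycle into a lower bound for RRS.

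\begin{lemma}\label{lem:dual}
If $w$ is admissible, then $\E[M^\top XZ]=\rho^\ell X$. If $w^{(0)},\dots,w^{(k-1)}$ are admissible, with operators $\Psi_0,\dots,\Psi_{k-1}$, then
\begin{equation}\label{eq:dual}
E_k\ge\frac{\rho^{2N_k}}{\sqrt n\,\|\Psi_0\|\cdots\|\Psi_{k-1}\|}.
\end{equation}
In particular, $\rho_w\ge\rho^2\|\Psi\|^{-1/\ell}$ for a fixed admissible $w$.
\end{lemma}

\begin{proof}
Since $H=2K-I$,
\begin{equation}\label{eq:key}
\E[HXK]=2\rho X-XT=XRT .
\end{equation}
Set $M_\ell=Z_\ell=I$ and, for $j=\ell,\dots,1$,
\[
M_{j-1}=(1-\alpha_j)I+\alpha_jM_jH_{i_j},\qquad Z_{j-1}=Z_jK_{i_j}F_j .
\]
Then $M_0=M$, $Z_0=Z$, and $(M_j,Z_j)$ is independent of $i_j$. We show by downward induction that
\[
\E Z_j=\rho^{\ell-j}\phi_j(R)^{-1},\qquad \E[M_j^\top XZ_j]=\rho^{\ell-j}X .
\]
Both identities hold for $j=\ell$. Assume them for $j$. As $TF_j=\rho\,\phi_j(R)\phi_{j-1}(R)^{-1}$, the first follows for $j-1$. By \eqref{eq:key} and \eqref{eq:horner},
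\begin{align*}
\E[M_{j-1}^\top XZ_{j-1}]
&=(1-\alpha_j)X\,\E Z_{j-1}+\alpha_j\rho^{\ell-j}\,\E[HXK]\,F_j\\
&=\rho^{\ell-j+1}X\big[(1-\alpha_j)I+\alpha_jR\phi_j(R)\big]\phi_{j-1}(R)^{-1}
=\rho^{\ell-j+1}X .
\end{align*}
All functions of $T$ stay to the right of $X$, so $X$ need not commute with $T$.

Now let $W=M^{(k-1)}\cdots M^{(0)}$ and $U=Z^{(k-1)}\cdots Z^{(0)}$ be the products over $k$ cycles. Taking expectations one cycle at a time, beginning with the last, gives $\E[W^\top XU]=\rho^{N_k}X$. Multiply by $X$, take the trace and apply the Cauchy--Schwarz inequality:
\[
\rho^{2N_k}=\big(\E\tr(XW^\top XU)\big)^2
\le\E\|X^{1/2}WX^{1/2}\|_F^2\;\E\|X^{1/2}UX^{1/2}\|_F^2 .
\]
The second factor is $\langle X,\Psi_0\cdots\Psi_{k-1}X\rangle\le\prod_h\|\Psi_h\|$. Since $X\preceq I$ and $\tr X\le\sqrt n$, the first is at most $\tr(X\,\E[W^\top W])\le\sqrt n\,E_k$.
\end{proof}

It remains to estimate $f_j$. The argument below resembles the comparison, familiar in reliability theory, of a distribution with decreasing mean residual life and a geometric distribution.

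\begin{lemma}\label{lem:scalar}
Let $w_0\le\dots\le w_\ell$. Then $\frac12\le\delta_j\le1$, with $\delta_j=\frac12$ for equal weights. If $0<t<2\rho$, or if the weights are equal and $t>0$, then all $\phi_j(2\rho/t-1)$ are positive and
\begin{equation}\label{eq:scalar}
\frac1{f_j(t)}\ge1-(2\delta_j-1)\frac{t-\rho}{\rho}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and put $u_i=w_{j-1+i}$ for $0\le i\le\ell-j+1$. By \eqref{eq:delta},
\[
1-\delta_j=\frac{u_0\sum_{i\ge1}iu_i}{\bar w_j(\bar w_j+u_0)}\ge0 .
\]
The denominator equals $\sum_{i\ge1}u_i(u_0+2u_1+\dots+2u_{i-1}+u_i)$. This is at least $2u_0\sum_{i\ge1}iu_i$, with equality for equal weights. The first assertion follows.

Write $z=2\rho/t-1=1+x$. We claim that
\begin{equation}\label{eq:tangent}
\phi_j(z)>0,\qquad \phi_j(z)(1-\nu_jx)\le1\qquad(0\le j\le\ell).
\end{equation}
Suppose first that $z>0$. Positivity is clear, and so is the case $j=\ell$. Assume \eqref{eq:tangent} for $j$. If $1-\nu_{j-1}x\le0$, there is nothing to prove for $j-1$. Otherwise $1-\nu_jx>0$ as well, because $0\le\nu_j\le\nu_{j-1}$, and
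\[
\phi_{j-1}(z)\le1+\frac{\nu_{j-1}x}{1-\nu_jx}
=\frac1{1-\nu_{j-1}x}-\frac{\nu_{j-1}\delta_jx^2}{(1-\nu_jx)(1-\nu_{j-1}x)}
\le\frac1{1-\nu_{j-1}x}.
\]
Suppose next that the weights are equal and $-1<z\le0$. With $r=\ell-j$,
\[
0<\phi_j(z)=\frac{1-z^{r+1}}{(r+1)(1-z)}\le\frac1{r+1},\qquad 1-\nu_jx=1+\frac r2(1-z)\le r+1 .
\]
This proves \eqref{eq:tangent}. Together with \eqref{eq:horner} it yields
\[
\frac{\phi_{j-1}(z)}{\phi_j(z)}=\frac{1-\alpha_j}{\phi_j(z)}+\alpha_jz
\ge(1-\alpha_j)(1-\nu_jx)+\alpha_j(1+x)=1+\delta_jx .
\]
Multiplying by $t/\rho$ and using $tx=2(\rho-t)$ gives \eqref{eq:scalar}.
\end{proof}

We can now show that varying the restart number cannot improve on the rate of RK.

\begin{theorem}\label{th:equal}
Suppose that the weights are equal within each cycle. For every prescribed sequence $q_0,q_1,\ldots\ge2$ and every $k$,
\[
E_k\ge\frac{\rho^{N_k}}{\sqrt n}\ge\frac1n\max_{\|e_0\|_2=1}\E\|e^{\rm RK}_{N_k}\|_2^2 .
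\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:scalar}, equal weights are admissible and $0\prec F_j\preceq I$. Hence $\|\Psi_h\|\le\rho^{q_h-1}$ by \eqref{eq:psi}. Apply \eqref{eq:dual} and \eqref{eq:rk}.
\end{proof}

Lemma \ref{lem:rk}(iii) has not been used so far. Everything else above holds whenever $P$ is a random orthogonal projector with finitely many values and $0\prec\E P\prec I$. Theorem \ref{th:equal} and the next theorem therefore also apply to the block reflections of \cite{Sh2} under this condition, with RK replaced by the corresponding block method.

\begin{theorem}\label{th:strict}
For equal weights and fixed $q\ge3$, we have $\rho_q>\rho$. Moreover, there are $c>0$ and $\eta>1$, depending only on $A$, $(p_i)$ and $q$, such that for every common initial guess and every $k$,
\[
\E\|e_k\|_2^2\ge c\,\eta^k\;\E\|e^{\rm RK}_{k(q-1)}\|_2^2 .
\]
\end{theorem}

\begin{proof}
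Suppose that $\rho_q\le\rho$. Lemma \ref{lem:dual} then gives $\|\Psi\|\ge\rho^\ell$. But $\rho^{-\ell}\Psi$ is a product of the positive semidefinite contractions $\cF_j$ and $\cK/\rho$, and such a contraction preserves the norm of a vector only if it fixes that vector. So some $Y$ with $\|Y\|_F=1$ is fixed by every factor. In particular,
\[
\cG Y=gY,\qquad F_{\ell-1}YF_{\ell-1}=Y .
\]
By \eqref{eq:f},
\[
f_{\ell-1}(t)=\frac{3(1+z)^2}{4(1+z+z^2)}=1-\frac{(1-z)^2}{4(1+z+z^2)},
\]
which equals one only at $t=\rho$. Writing $Y$ in an eigenbasis of $T$, we find $SY=YS=gY$. Now \eqref{eq:form} reads $g=g+\frac12\E\|PY-YP\|_F^2$, so $Y$ commutes with every $P_i$.

The range of $Y$ is thus invariant under all $H_i$, and $\E H=(2\rho-1)I$ on it. For $e$ in this range and $Q_j=H_{i_j}\cdots H_{i_1}$, orthogonality of the reflections gives $\E[(Q_ie)^\top Q_je]=(2\rho-1)^{|i-j|}\|e\|_2^2$. Hence
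\begin{equation}\label{eq:tight}
\E\|Me\|_2^2=\gamma_q(2\rho-1)\|e\|_2^2 ,
\end{equation}
and $\rho_q^\ell\ge\gamma_q(2\rho-1)$. Let $\xi_1,\dots,\xi_\ell$ be independent signs, each equal to $1$ with probability $\rho$. Keeping only the two outcomes with $\xi_1=\dots=\xi_{\ell-1}=1$, we get
\[
\gamma_q(2\rho-1)=\E\Big(\frac1q\sum_{j=0}^\ell\xi_1\cdots\xi_j\Big)^2
\ge\rho^\ell+\rho^{\ell-1}(1-\rho)\Big(1-\frac2q\Big)^2>\rho^\ell .
\]
This contradiction proves $\rho_q>\rho$.

For the second assertion, split $\mathbb{R}^n$ into an orthogonal sum of minimal nonzero subspaces invariant under all $P_i$. This is possible because the $P_i$ are symmetric. Both methods preserve these subspaces, and the squared errors add. It therefore suffices to treat $e_0$ in one such subspace $V$. By the remark before the theorem, the argument above applies to the restrictions of the $P_i$ to $V$, so their factors satisfy $\rho_{q,V}>\rho_V>0$.

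A linear map that preserves a closed, pointed convex cone with nonempty interior has an eigenvector in that cone for its spectral radius \cite[Chapter 1]{BP}. So there is a nonzero $Y\succeq0$ on $V$ with $\E[M^\top YM]=\rho_{q,V}^\ell Y$. If $Yv=0$, then $YMv=0$ for every possible value of $M$. Drawing row $i$ throughout a cycle gives $M=I-\frac2q\lfloor q/2\rfloor P_i$, so $\ker Y$ is invariant under all $P_i$. By minimality, $Y\succ0$. Therefore
\[
\E\|e_k\|_2^2\ge\frac{\lambda_{\min}(Y)}{\lambda_{\max}(Y)}\,\rho_{q,V}^{k\ell}\|e_0\|_2^2 ,
\]
and comparison with \eqref{eq:rk} on $V$ completes the proof.
\end{proof}

Any improvement of the rate must therefore come from the weights. The next theorem limits what is gained by favouring the later points of a cycle. It covers, for instance, averages over the tail of the cycle and polynomially growing weights.

\begin{theorem}\label{th:mono}
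Suppose that the weights are nondecreasing within each cycle. For $k\ge1$, let $\bar\omega_k=N_k^{-1}\sum_{h<k}(q_h-1)\,\omega(w^{(h)})\in[1,2]$. Then
\[
E_k\ge\frac{(1-\bar\omega_kg)^{N_k}}{\sqrt n}.
\]
In particular, $1-\rho_w\le\omega(w)(1-\rho)$ for a fixed nondecreasing $w$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rk}(iii), every eigenvalue $t$ of $T$ satisfies $t\le1-\mu<2\rho$, so Lemma \ref{lem:scalar} applies. Put $u=(g-\mu)/\rho\ge0$, so that $(t-\rho)/\rho\le u$. From $g\le2\mu-2\mu^2$ we get $g-\mu\le\mu(1-2\mu)\le\mu\rho$. Thus $u\le\mu\le\frac12$, and
\[
-2\log(1-u)\le2u+2u^2\le\frac{2g-2\mu+2\mu^2}{\rho}\le\frac g\rho .
\]
With $\tau_j=2\delta_j-1\in[0,1]$, inequality \eqref{eq:scalar} gives
\[
\|F_j\|_2^{-2}\ge(1-\tau_ju)^2\ge(1-u)^{2\tau_j}\ge e^{-\tau_jg/\rho}.
\]
By \eqref{eq:psi} and \eqref{eq:delta}, each cycle has $\|\Psi\|\le\rho^\ell e^{(\omega-1)\ell g/\rho}$. Hence \eqref{eq:dual} yields
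\[
(\sqrt n\,E_k)^{1/N_k}\ge\rho\,e^{-(\bar\omega_k-1)g/\rho}\ge\rho-(\bar\omega_k-1)g=1-\bar\omega_kg\ge0 .\qedhere
\]
\end{proof}

Monotonicity can be dropped at the price of an additional term. Under squared-norm sampling, this term is small when $q$ is small compared with the stable rank $\|A\|_F^2/\|A\|_2^2$.

\begin{theorem}\label{th:all}
Let $w$ be any fixed weight vector, $\Omega=\max\{1,\omega(w)\}\le2$ and $\varepsilon=(q-1)\|S\|_2$. Then, with an absolute constant $C$,
\[
\frac{1-\rho_w}{1-\rho}\le\min\{2\Omega,\ \Omega+C\varepsilon\}.
\]
\end{theorem}

\begin{proof}
The bound $2\Omega$ comes from the expected iterates. We have $\E M=\phi_0(I-2S)$. Starting from an eigenvector of $S$ for $\mu$ and using $\E\|e_k\|_2^2\ge\|\E e_k\|_2^2$, Jensen's inequality and $\mu\le g\le\frac12$, we obtain
\begin{equation}\label{eq:mean}
\rho_w\ge\phi_0(1-2\mu)^{2/\ell}\ge(1-2\mu)^\omega\ge(1-2g)^\omega\ge1-2\Omega g .
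\end{equation}
For the other bound we may therefore assume that $\varepsilon$ is below a small absolute constant. All constants implied by $O(\cdot)$ in this proof are absolute.

Put $c_j=2-\delta_j$. By \eqref{eq:delta}, each of $1$, $|\delta_j|$ and $(1-\alpha_j)\nu_j$ is at most $c_j$, and $\sum_jc_j\le2\ell$. Let $s$ be an eigenvalue of $S$ and $t=1-s$. Then $\ell s\le\varepsilon$, $c_js\le2\varepsilon$ and $g\le2s\le2\varepsilon$. In \eqref{eq:f} we thus have $z=1+x$ with $x=2(s-g)/t=O(s)$. Since $(1+x)^i=1+ix+O(i\varepsilon s)$ for $0\le i\le\ell$,
\[
\phi_j(z)=1+\nu_jx+O(\nu_j\varepsilon s)>0,\qquad \frac1{\phi_j(z)}=1-\nu_jx+O(\nu_j\varepsilon s).
\]
So $w$ is admissible, and \eqref{eq:horner} gives $\phi_{j-1}(z)/\phi_j(z)=1+\delta_jx+O(c_j\varepsilon s)$. As $\rho/t=1+x/2$,
\[
f_j(t)=1-(2\delta_j-1)(s-g)+O(c_j\varepsilon s).
\]
In an eigenbasis of $S$, the operator $\cB$ multiplies the entry belonging to eigenvalues $s,s'$ by $s+s'$, and $\cF_j$ multiplies it by
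\begin{equation}\label{eq:mult}
1-(2\delta_j-1)(s+s'-2g)+O\big(c_j\varepsilon(s+s')\big).
\end{equation}

Introduce the norm $\|\cE\|_\ast=\|\cB^{-1/2}\cE\cB^{-1/2}\|$. It satisfies $\|\cE\cE'\|_\ast\le\|\cB\|\,\|\cE\|_\ast\|\cE'\|_\ast$, where $\|\cB\|=2\varepsilon/\ell$. Lemma \ref{lem:rk}(i) and \eqref{eq:mult} give $\|\cK-\cI\|_\ast\le1$ and $\|\cF_j-\cI\|_\ast=O(c_j)$. Thus $\Psi^\ast\Psi$ is a product of $4\ell$ factors $\cI+\cE_i$ with $\sigma:=\sum_i\|\cE_i\|_\ast=O(\ell)$. In the expansion of this product, the terms of degree at least two have total $\|\cdot\|_\ast$-norm at most $\sum_{r\ge2}\|\cB\|^{r-1}\sigma^r=O(\ell\varepsilon)$. Summing the linear terms with \eqref{eq:mult} and \eqref{eq:delta}, we find
\[
\Psi^\ast\Psi=\cI-2\ell\big[\cG+(\omega-1)(\cB-2g\cI)\big]+\cE,\qquad\|\cE\|_\ast\le C_1\ell\varepsilon,
\]
with $C_1$ absolute. The operator $\cE$ is self-adjoint, so $\cE\preceq C_1\ell\varepsilon\cB\preceq2C_1\ell\varepsilon\cG$. Therefore
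\[
\Psi^\ast\Psi\preceq\cI-2\ell\cQ,\qquad \cQ=(1-C_1\varepsilon)\cG+(\omega-1)(\cB-2g\cI).
\]

We may assume $C_1\varepsilon\le1$. If $\omega\ge1$, then $\cB\succeq\cG\succeq g\cI$ gives $\cQ\succeq(2-\omega-C_1\varepsilon)g\cI$. If $\frac12(1+C_1\varepsilon)\le\omega<1$, then $\cB\preceq2\cG$ gives
\[
\cQ\succeq(2\omega-1-C_1\varepsilon)\cG+2(1-\omega)g\cI\succeq(1-C_1\varepsilon)g\cI .
\]
In both cases $\|\Psi\|\le e^{-\ell(2-\Omega-C_1\varepsilon)g}$. By Lemma \ref{lem:dual} and $\rho\ge e^{-g-g^2}$,
\[
\rho_w\ge e^{-(\Omega+C_1\varepsilon+2g)g}\ge1-\big(\Omega+(C_1+4)\varepsilon\big)g .
\]
Finally, if $\omega<\frac12(1+C_1\varepsilon)$, then \eqref{eq:mean} gives $\rho_w\ge(1-2g)^\omega\ge1-(1+O(\varepsilon))g$.
\end{proof}

Nonincreasing weights have $\omega\le1$. Theorems \ref{th:mono} and \ref{th:all} together therefore bound the speed-up by $2$ for every monotone weight vector, whatever its length.

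\section{Examples}

Three examples show how sharp these bounds are and what they do not cover. All use squared-norm sampling and $b=0$.

\medskip
{\bf Example 1.} Fix a weight vector $w$ with at least two positive entries and an integer $r\ge2$. For small $\theta>0$, let $A$ be block diagonal with $r$ copies of
\[
\begin{pmatrix}\sin(\theta/2)&\cos(\theta/2)\\-\sin(\theta/2)&\cos(\theta/2)\end{pmatrix}.
\]
Then $\mu=\sin^2(\theta/2)/r$ and $\|S\|_2\le1/r$. The squared errors in the $r$ coordinate planes add, so it is enough to consider one plane. There $H=I$ with probability $1-1/r$, and otherwise $H$ is equally likely to be either of
\[
\begin{pmatrix}\cos\theta&\pm\sin\theta\\\pm\sin\theta&-\cos\theta\end{pmatrix}.
\]
This distribution is invariant under conjugation by $\operatorname{diag}(1,-1)$. Hence $\Phi$ preserves diagonal matrices, and $\rho_w^\ell$ is the largest eigenvalue of the nonnegative $2\times2$ matrix $B$ with entries $B_{ab}=\E[M_{ab}^2]$.

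As $\theta\to0$, every value of $M$ has $M_{11}=1+O(\theta^2)$ and $M_{12},M_{21}=O(\theta)$. Also $\E M_{11}=\phi_0(1-2\mu)$. With constants depending on $w$ and $r$, it follows that
\[
B_{11}=\phi_0(1-2\mu)^2+O(\mu^2)=1-2\omega\ell\mu+O(\mu^2),\qquad B_{12}B_{21}=O(\mu^2).
\]
The entry $B_{22}$ tends to $\E(\sum_jw_j\xi_1\cdots\xi_j)^2$, where the independent signs $\xi_j$ equal $-1$ with probability $1/r$. This limit is less than one, because two weights are positive. The largest eigenvalue of $B$ is therefore $B_{11}+O(\mu^2)$, and $1-\rho_w=2\omega\mu+O(\mu^2)$. Applying this also to $w=(\frac12,\frac12)$ gives
\[
\lim_{\theta\to0}\frac{1-\rho_w}{1-\rho}=\omega(w).
\]
With Theorem \ref{th:mono}, we conclude that every nondecreasing $w$ with at least two positive entries satisfies
\begin{equation}\label{eq:sup}
\sup_A\frac{1-\rho_w}{1-\rho}=\frac2{q-1}\sum_{j=0}^{q-1}jw_j .
\end{equation}
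The value is $1$ for equal weights and $4/3$ for weights proportional to $j+1$. For each $q$ it approaches $2$ as the weight concentrates on the last point. Since $r$ can be taken large, the term $\Omega$ in the bound $\Omega+C\varepsilon$ of Theorem \ref{th:all} is also best possible whenever $\omega\ge1$ and two weights are positive.

\medskip
{\bf Example 2.} Let $A^\top A$ be a multiple of the identity. Then $S=I/n$ and $\rho=1-1/n$. As in \eqref{eq:tight}, $\rho_q^{q-1}=\gamma_q(1-2/n)$, so the upper bound of \cite{YLZ} is attained. From \eqref{eq:gamma} and $\sum_{i,j}|i-j|=q(q^2-1)/3$, for fixed $q$,
\[
\frac{1-\rho_q}{1-\rho}=\frac{2(q+1)}{3q}+O\Big(\frac1n\Big).
\]
The loss in Theorem \ref{th:strict} can thus be substantial. For $n=100$, reducing the mean-square error by a factor $10^6$ takes about $1725$, $1897$ and $2021$ rows for $q=5$, $10$ and $20$, against $1375$ for RK. The first three numbers are close to the iteration counts $1776$, $1950$ and $2043$ reported in \cite[Table 1]{YLZ} for Gaussian $5000\times100$ matrices.

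\medskip
{\bf Example 3.} The mean-square comparison does not carry over to almost sure convergence. By the intermediate value theorem, there is $\psi\in(\pi/6,\pi/4)$ with $\tan(\psi-\pi/6)=\frac19\tan\psi$. Let the rows of $A\in\mathbb{R}^{3\times2}$ be unit normals to the lines at angles $0$, $\pi/3$ and $\pi/6+\psi$, and take $q=3$ with equal weights. The cycles using rows $(1,2)$ and $(3,3)$ have the matrices
\[
M'=\frac16\begin{pmatrix}3&-\sqrt3\\ \sqrt3&-1\end{pmatrix},\qquad M''=I-\frac23P_3 .
\]
The range of $M'$ is the line at angle $\pi/6$, and its kernel is the line at angle $\pi/3$. The matrix $(M'')^2$ fixes the third line and scales its normal by $1/9$. By the choice of $\psi$, it maps the range of $M'$ onto the kernel of $M'$. Hence $M'(M'')^2M'=0$.

Each group of four cycles has this form with probability at least $3^{-8}$, so RRS almost surely reaches the solution in finitely many steps. In contrast, any two of the three lines meet at an angle below $5\pi/12$. Every RK step after the first therefore retains at least the fraction $\cos(5\pi/12)$ of the error norm, and RK never terminates if $x_0$ is orthogonal to none of the lines. Nevertheless $\rho_3>\rho$, by Theorem \ref{th:strict}.

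\section{Conclusions}

For consistent systems of rank at least two, the restart number that optimizes the mean-square rate per row of RRS with equal weights does not depend on the problem. It is $q=2$, which is the randomized Kaczmarz method, and prescribed variation of the restart number does not improve this rate. Unequal weights can help. The possible gain is given by \eqref{eq:sup} for nondecreasing weights, and its supremum over monotone weights is $2$.

For non-monotone weights and cycles that are long compared with $1/\|S\|_2$, we have not determined the best constant: the supremum of the speed-up over all weights and matrices lies between $2$ and $4$. Our bounds also do not cover inconsistent systems, or restart rules and weights that depend on the observed rows and iterates.

\end{document}
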